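# Necessary and sufficient conditions in terms of the usual gradients for the stability of constrained minimum points

Claude

*Autonomous unpublished manuscript*

An isolated local solution of a programming problem in $R^n$ is called stable if every nearby problem, with both the objective and the constraints perturbed, has a local solution close to it. We characterize stability under $C^1$-small perturbations, assuming no constraint qualification. The objective and the inequality constraints need only be continuous, and the equality constraints are of class $C^1$. The proof rests on a duality formula: the Lipschitz constant that a uniformly small perturbation needs in order to destroy the solutions of a $C^1$ system is a minimax over continuous fields of approximate multipliers. For equality constraints of class $C^3$, the same condition decides stability in every norm $C^{1,\alpha}$ with $\alpha<1$. An example shows that it does not decide stability in $C^2$.

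AMS subject classification. Primary: 90C31. Secondary: 49K40, 55M25.

KEY WORDS: stability of minimum points, abnormal multipliers, radius theorems, Lipschitzian perturbations.

## 1. Introduction

Hyers [8], [9] proved that a growth condition protects a minimum point against uniformly small changes of the objective. Studniarski [12, Theorem 3.4] obtained such growth conditions, of arbitrary order, from the usual gradients of a Lipschitzian function. In [12] the feasible set stays fixed. Once the constraints are perturbed too, growth is not enough: the problem of minimizing $x^2$ subject to $x^2=0$ becomes infeasible when the constraint is changed to $x^2+\delta=0$ with $\delta>0$.

The classical remedy is the Mangasarian–Fromovitz constraint qualification (Robinson [10]). It characterizes the topological stability of a compact feasible set [6], but it is far from necessary for the survival of one minimum point. Weaker sufficient conditions come from second derivatives of the constraints [1], [2] and from the Brouwer degree.

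An exact condition is known for perturbations that are only uniformly small. Franek and Krčál [5, Lemma 3.3] reduce the survival of a zero to an extension problem for maps into a sphere. That condition ignores derivatives, and it is not necessary for stability under perturbations that are small together with their gradients. For instance, the two real equations $y(x+iy)^2=0$ lose all solutions near the origin under suitable uniformly small perturbations, but under no $C^1$-small one (Example 4.2). As far as we know, $C^1$-small perturbations have been treated exactly only in special situations, such as isolated zeros of vector fields (cf. [11]) and regular solution manifolds with an obstruction bundle (cf. [3, § 4.2]).

We give an exact condition for arbitrary $C^1$ equality constraints. Roughly, the solutions can be destroyed if and only if approximate abnormal multipliers can be chosen continuously over the nearly feasible points, subject to a sign condition. In § 2 we prove a quantitative form of this statement. In § 3 we deduce necessary and sufficient conditions for the stability of minimum points. We also show that the local threshold for the Lipschitz constant of a perturbation is always $0$, $+\infty$ or a singular value of the Jacobian. In § 4 we evaluate the condition for a class of analytic systems and give examples. Nonsmooth equality constraints are not covered, and we do not characterize stability in $C^2$ or in stronger norms.

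We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $B(x,\varepsilon)$ for a closed ball. For a map $c$, $\|c\|$ is its supremum norm and $\operatorname{Lip}c$ its Lipschitz constant. The singular values of a $q\times n$ matrix $A$ are the square roots of the $q$ eigenvalues of $AA^T$.

If $\varphi$ is smooth with compact support, then $X\mapsto\varphi(X)$ is smooth on the space of symmetric matrices, and each of its derivatives is bounded on that whole space. This follows from Fourier inversion, since the $j$-th derivative of $X\mapsto e^{itX}$ has norm at most $|t|^j$. Finally, we fix a smooth function $\zeta:R\to[0,1]$ such that $\zeta(t)=1$ exactly for $t\le0$, $\zeta(t)=0$ for $t\ge1$, and $|\zeta'|\le2$.

## 2. The main result

In this section $B\subset R^n$ is a closed ball and $h=(h_1,\dots,h_q):B\to R^q$, $q\ge1$, is of class $C^1$. Let $A(x)$ be its Jacobian matrix, so that $A(x)^T\lambda=\sum_j\lambda_j\nabla h_j(x)$, and let $M:=\max_B|A|$. We put $\inf\emptyset=+\infty$.

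For a compact set $K\subset B$, define

$$\ell(K):=\sup_{\delta>0}\ \inf\{\operatorname{Lip}c\mid c:B\to R^q\text{ Lipschitzian},\ \|c\|\le\delta,\ h+c\text{ has no zero in }K\}.\tag{2.1}$$

This is the Lipschitz constant needed to remove the zeros of $h$ from $K$ by arbitrarily small perturbations.

For $\rho>0$, let $K_\rho:=\{x\in K\mid |h(x)|\le\rho\}$. A *multiplier field on $K$ at level $\rho$* is a continuous map $\lambda:K_\rho\to R^q$ such that $|\lambda|\equiv1$ and

$$\lambda(x)\cdot h(x)\ge0\quad\text{whenever }|h(x)|=\rho .$$

Taking the infimum over all such fields, we define

$$m(K,\rho):=\inf_\lambda\ \max_{x\in K_\rho}\Big|\sum_{j=1}^q\lambda_j(x)\nabla h_j(x)\Big|,\tag{2.2}$$

with $m(K,\rho)=0$ if $K_\rho$ is empty.

**THEOREM 2.1.** *Let $K,K'\subset B$ be compact and $K\subset\operatorname{int}K'$. Then*

$$\ell(K)\le\liminf_{\rho\downarrow0}m(K,\rho)\le\limsup_{\rho\downarrow0}m(K,\rho)\le\ell(K').\tag{2.3}$$

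*The first inequality remains true if only $C^1$ maps $c$ are admitted in (2.1). Consequently, for every open set $\Omega\subset B$,*

$$\Gamma(\Omega):=\sup_K\ell(K)=\sup_K\liminf_{\rho\downarrow0}m(K,\rho)=\sup_K\limsup_{\rho\downarrow0}m(K,\rho),\tag{2.4}$$

*where $K$ runs over the compact subsets of $\Omega$. In particular, $\Gamma(\Omega)$ does not depend on the choice of $B$.*

**REMARKS 2.2.** (a) If $h=0$ on $K$, the sign condition is void. For $K=\{x\}$, the number $m(K,\rho)$ is then the least singular value of $A(x)$. If $A$ has constant rank on $K$, then $m(K,\rho)>0$ exactly when the bundle $\ker A^T$ of abnormal multipliers has no nowhere vanishing section over $K$. This is the familiar obstruction bundle. Theorem 2.1 needs no assumption on the rank or on the zero set.

(b) Suppose that $c$ is continuous, $\|c\|\le\rho$, and $h+c$ has no zero in $K$. Then $(h+c)/|h+c|$ is a multiplier field, so $m(K,\rho)\le M$. Hence $\Gamma(\Omega)=+\infty$ if and only if there is a compact $K\subset\Omega$ in which every sufficiently small continuous perturbation of $h$ has a zero. This extreme case is essentially the criterion of [5].

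(c) Formula (2.4) is a radius theorem in the spirit of Dontchev, Lewis and Rockafellar [4]. Their theorem measures the distance to the loss of metric regularity, which is zero at a degenerate solution. Ours concerns the loss of the solutions themselves.

We need two lemmas. The first is a form of the Lyapunov–Schmidt reduction that requires no gap between the singular values.

Given $0<\gamma_1<\gamma_2$, choose a continuous function $\psi\ge0$ on $[0,+\infty[$ such that $t\psi(t)\le1$ everywhere, $\psi(t)=0$ for $t\le\gamma_1^2$, and $t\psi(t)=1$ for $t\ge\gamma_2^2$. Put

$$R(x):=A(x)^T\psi\big(A(x)A(x)^T\big).$$

Then $R$ is continuous and $|R|\le1/\gamma_1$. Let $E(x)$ be the span of the eigenvectors of $A(x)A(x)^T$ with eigenvalues less than $\gamma_2^2$. The matrix $P:=AR$ is symmetric, $0\le P\le I$, and the range of $I-P(x)$ lies in $E(x)$.

**LEMMA 2.3.** *Let $X$ be compact and $\tau>0$. Suppose that the balls $B(x,\tau)$, $x\in X$, lie in $B$ and contain no zero of $h+c$, where $c$ is continuous. Put*

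$$w_x(\xi):=(h+c)(x+\xi)-A(x)\xi,\qquad|\xi|\le\tau .$$

*Assume that there are $\gamma_0<\gamma_1$ and $\vartheta\ge0$ such that, for all $x\in X$,*

$$\operatorname{Lip}w_x\le\gamma_0,\qquad\|w_x-h(x)\|\le\vartheta,\qquad|R(x)h(x)|+\vartheta/\gamma_1\le\tau .$$

*Then there is a continuous $\lambda:X\to R^q$ with $|\lambda(x)|=1$, $\lambda(x)\in E(x)$ and $\lambda(x)\cdot h(x)\ge-\vartheta$ for all $x\in X$.*

*Proof.* The map $\xi\mapsto-R(x)w_x(\xi)$ sends $B(0,\tau)$ into itself and is a contraction with constant $\gamma_0/\gamma_1$. Its fixed point $\xi(x)$ depends continuously on $x$. With $w:=w_x(\xi(x))$, we have

$$v(x):=(h+c)(x+\xi(x))=w+A(x)\xi(x)=(I-P(x))w .$$

Thus $v(x)$ is a nonzero element of $E(x)$, and $v(x)\cdot w\ge0$. Since $|w-h(x)|\le\vartheta$, the field $\lambda:=v/|v|$ has the required properties. ∎

The second lemma turns a field into a perturbation.

**LEMMA 2.4.** *Let $\Pi,\Pi_1$ be continuous fields of symmetric $q\times q$ matrices on $B$ such that $0\le\Pi\le I$, $\Pi\Pi_1=\Pi_1$, and $\Pi_1$ is of class $C^k$. Let $\chi:B\to[0,1]$ be continuous, let $K\subset B$ be compact, and put*

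$$X:=K\cap\{\chi=1\},\qquad Y:=X\cap\operatorname{cl}(K\setminus X).$$

*Suppose that $h\ne0$ on $K\setminus X$, and that for some continuous $\lambda:X\to R^q$ the field $v:=\Pi_1\lambda$ satisfies*

$$v\ne0\ \text{ on }X,\qquad|v|h+|h|v\ne0\ \text{ on }Y.\tag{2.5}$$

*Then there is a $C^k$ map $\mu:B\to R^q$ such that, for every $\eta>0$, the map $(I-\chi\Pi)h+\eta\mu$ has no zero in $K$.*

*Proof.* By compactness, (2.5) persists under uniformly small changes of $\lambda$. We may therefore take $\lambda$ to be a polynomial map. Then $v$ is defined and of class $C^k$ on $B$, and $\Pi v=v$.

The compact set $F:=\{x\in\operatorname{cl}(K\setminus X)\mid |v|h+|h|v=0\}$ is disjoint from $X$. Choose a smooth $\theta:B\to[0,1]$ equal to $1$ on $X$ and to $0$ on $F$, and put $\mu:=\theta v$.

At a point of $X$, the inner product of $(I-\Pi)h+\eta v$ with $v$ is $\eta|v|^2>0$. At a point $x\in K\setminus X$, the matrix $I-\chi\Pi$ is invertible and $(I-\chi\Pi)v=(1-\chi)v$. A zero at $x$ would thus give $h=-\eta\theta v/(1-\chi)$. Then $x\in F$, so $\theta(x)=0$ and $h(x)=0$, a contradiction. ∎

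**Proof of Theorem 2.1.** *The last inequality in (2.3).* Suppose that $\ell(K')<\gamma$. Choose numbers

$$\ell(K')<\gamma'<\gamma_0<\gamma_1<\gamma_2:=\gamma,\qquad0<\kappa<1 .$$

Let $\omega$ be the modulus of continuity of $A$, and put $\tau:=2\rho/\gamma_1$. For all sufficiently small $\rho$, we have $B(x,\tau)\subset K'$ for $x\in K$, and

$$\omega(\tau)\le\gamma_0-\gamma',\qquad\tau\omega(\tau)\le\kappa\rho/2 .$$

By (2.1), there is a map $c$ with $\|c\|\le\kappa\rho/2$ and $\operatorname{Lip}c\le\gamma'$ such that $h+c$ has no zero in $K'$. Lemma 2.3 applies with $X=K_\rho$ and $\vartheta=\kappa\rho$. It gives a unit field $\lambda$ on $K_\rho$ with $|A^T\lambda|\le\gamma$ and $\lambda\cdot h\ge-\kappa\rho$.

The field $\lambda+\kappa h/\rho$ has norm at least $1-\kappa$ on $K_\rho$. Its inner product with $h$ is nonnegative where $|h|=\rho$. Normalizing it, we obtain

$$m(K,\rho)\le(\gamma+\kappa M)/(1-\kappa)$$

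for all small $\rho$. Now let $\kappa\downarrow0$ and $\gamma\downarrow\ell(K')$.

*The first inequality in (2.3).* Suppose that $\liminf m(K,\rho)<\gamma$, and fix $\delta>0$. Choose a polynomial matrix field $\hat A$ with $\|\hat A-A\|\le\delta$. Choose smooth, compactly supported functions $\varphi_1,\varphi:R\to[0,1]$ such that

- $\varphi_1=1$ on $[0,(\gamma+\delta)^2]$ and $\varphi_1=0$ on $[(\gamma+2\delta)^2,+\infty[$;
- $\varphi=1$ on $[0,(\gamma+2\delta)^2]$ and $\varphi=0$ on $[(\gamma+3\delta)^2,+\infty[$.

The fields $\Pi_1:=\varphi_1(\hat A\hat A^T)$ and $\Pi:=\varphi(\hat A\hat A^T)$ are smooth, and $\Pi\Pi_1=\Pi_1$.

Next, choose $\rho_0\in\,]0,\delta]$ with $\rho_0\|D\Pi\|\le\delta$. By assumption, there is a level $\rho<\rho_0e^{-2/\delta}$ with a multiplier field $\lambda$ satisfying $|A^T\lambda|\le\gamma$ on $K_\rho$. We use the standard logarithmic cut-off

$$\chi:=\zeta\Big(\frac{\log(|h|/\rho)}{\log(\rho_0/\rho)}\Big),$$

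with $\chi=1$ where $h=0$. It is of class $C^1$, it equals $1$ exactly where $|h|\le\rho$, and it vanishes where $|h|\ge\rho_0$. Moreover, $|h|\,|\nabla\chi|\le M\delta$.

We check (2.5), in which $X=K_\rho$ and $Y\subset\{|h|=\rho\}$. Since $|\hat A^T\lambda|\le\gamma+\delta$, the unit vector $\lambda(x)$ has a nonzero component in an eigenspace of $\hat A\hat A^T$ with eigenvalue at most $(\gamma+\delta)^2$. Hence $v=\Pi_1\lambda$ satisfies $\lambda\cdot v>0$ on $X$. On $Y$ we also have $\lambda\cdot h\ge0$, so $\lambda\cdot(|v|h+|h|v)>0$.

Lemma 2.4 now provides a smooth map $\mu$. Take $\eta>0$ so small that $\eta\|\mu\|\le\delta$ and $\eta\|D\mu\|\le\delta$, and put

$$c:=-\chi\Pi h+\eta\mu .$$

Then $c$ is of class $C^1$, $h+c$ has no zero in $K$, and $\|c\|\le2\delta$. Also,

$$|D(\chi\Pi h)|\le|h||\nabla\chi|+\chi|D\Pi||h|+|\Pi A|\le M\delta+\delta+|\Pi\hat A|+\delta .$$

Since $B$ is convex, it follows that

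$$\operatorname{Lip}c\le\|\Pi\hat A\|+(M+3)\delta .\tag{2.6}$$

Here $|\Pi\hat A|$ does not exceed the largest singular value of $\hat A$ below $\gamma+3\delta$, and it is zero if there is no such value. Letting $\delta\downarrow0$, we get $\ell(K)\le\gamma$.

Finally, every compact subset of $\Omega$ has a compact neighbourhood in $\Omega$. Hence (2.3) implies (2.4). ∎

The perturbations just constructed may have very large second derivatives. When $\ell(K')=0$ and $h$ is smoother, a different cut-off avoids this.

**THEOREM 2.5.** *Let $h$ be of class $C^3$, let $K,K'$ be as in Theorem 2.1, and suppose that $\ell(K')=0$. There is a constant $C$, depending only on $h$ and $B$, with the following property. For every sufficiently small $\delta>0$, there is a $C^2$ map $c$ such that $h+c$ has no zero in $K$ and*

$$\|c\|\le C\delta^2,\qquad\|Dc\|\le C\delta,\qquad\|D^2c\|\le C .\tag{2.7}$$

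*In particular, $c$ can be taken arbitrarily small in $C^{1,\alpha}$, for every $\alpha<1$.*

*Proof.* Let $M_2:=\operatorname{Lip}A$ and $\kappa:=1/(32M_2+2)$. For $0<\delta\le1$, define

$$H:=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad u:=(H+i\delta I)^{-1}(h,0).$$

Then $|u|^2=h\cdot(AA^T+\delta^2I)^{-1}h$, and hence $|h|\ge\delta|u|$.

Choose smooth, compactly supported $\varphi_1,\varphi:R\to[0,1]$ with $\varphi_1=1$ on $[0,1]$ and $\varphi=1$ on the support of $\varphi_1$. Put

$$\Pi_1:=\varphi_1(AA^T/\delta^2),\qquad\Pi:=\varphi(AA^T/\delta^2),\qquad\chi:=\zeta\big(|u|^2/(\kappa\delta)^2-1\big).$$

*Estimates.* The support of $\chi$ lies in $\{|u|\le\delta\}$. On this set we differentiate $(H+i\delta I)u=(h,0)$. For a unit vector $e$, we get

$$(H+i\delta I)\partial_eu=H(0,e)-(\partial_eH)u .$$

The matrices $(H+i\delta I)^{-1}H$ and $\delta(H+i\delta I)^{-1}$ have norm at most $1$, so $|Du|\le C$. A second differentiation gives $|D^2u|\le C/\delta$.

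With $\varphi_2(t):=(t+i)\varphi(t^2)$, we have

$$(\Pi h,0)=\delta\,\varphi_2(H/\delta)\,u .$$

For $j=0,1,2$, the $j$-th derivatives of $\chi$ and of $\varphi_2(H/\delta)$ are $O(\delta^{-j})$, while that of $u$ is $O(\delta^{1-j})$ on the support of $\chi$. Therefore $\chi\Pi h$ satisfies (2.7).

*The field.* We apply Lemma 2.3 on $X:=K\cap\{|u|\le\kappa\delta\}$, with

$$\gamma_0=\delta/4,\quad\gamma_1=\delta/2,\quad\gamma_2=\delta,\quad\tau=4\kappa\delta,\quad\vartheta=\kappa\delta^2/2 .$$

For small $\delta$, the balls $B(x,\tau)$, $x\in K$, lie in $K'$. Since $\ell(K')=0$, there is a map $\tilde c$ with $\|\tilde c\|\le\kappa^2\delta^2$ and $\operatorname{Lip}\tilde c\le\delta/8$ such that $h+\tilde c$ has no zero in $K'$. For this perturbation,

$$\operatorname{Lip}w_x\le M_2\tau+\delta/8\le\gamma_0,\qquad\|w_x-h(x)\|\le M_2\tau^2/2+\kappa^2\delta^2\le\vartheta .$$

Only singular values $\sigma>\delta/2$ contribute to $R$, and for these $1/\sigma\le\sqrt5\,(\sigma^2+\delta^2)^{-1/2}$. Hence $|Rh|\le\sqrt5\,|u|$, and $|Rh|+\vartheta/\gamma_1\le\tau$ on $X$.

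The lemma gives a unit field $\lambda$ on $X$ with $\Pi_1\lambda=\lambda$ and $\lambda\cdot h\ge-\kappa\delta^2/2$. On the set $Y$ of Lemma 2.4 we have $|u|=\kappa\delta$, so $|h|\ge\kappa\delta^2$ and $\lambda\cdot(h+|h|\lambda)>0$. Also, $h\ne0$ on $K\setminus X$. Lemma 2.4, with $k=2$, shows that $c:=-\chi\Pi h+\eta\mu$ has the required properties for small $\eta$.

The last assertion follows from $|Dc(x)-Dc(y)|\le\min(2C\delta,C|x-y|)\le2C\delta^{1-\alpha}|x-y|^\alpha$. ∎

## 3. Conditions for the stability of minimum points

Let $B=B(\bar x,\varepsilon_0)$. Let $f:B\to R$ and $g=(g_1,\dots,g_p):B\to R^p$, $p\ge0$, be continuous, and let $h$ be as in § 2. We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\ \ h(x)=0.\tag{P}$$

We assume that $\bar x$ is an *isolated local solution*: it is feasible, and $f(x)>f(\bar x)$ for all other feasible $x$ near $\bar x$. For Lipschitzian $f$, this can be verified from usual gradients by [12, Theorem 2.1].

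A perturbation $(a,b,c)$ replaces $(f,g,h)$ by $(f+a,g+b,h+c)$. For $s\in[0,2]$, we call $\bar x$ *$s$-stable* if the following holds. For every $\varepsilon\in\,]0,\varepsilon_0[$, each perturbation that is sufficiently small in $C^s(B)$ gives a problem with a local solution in $\operatorname{int}B(\bar x,\varepsilon)$. As usual, $C^{k+\alpha}$ means $C^{k,\alpha}$ for $0<\alpha<1$. Put

$$\Omega_\varepsilon:=\{x\mid|x-\bar x|<\varepsilon,\ g_i(x)<0\text{ for all }i\},\qquad\Gamma_\varepsilon:=\Gamma(\Omega_\varepsilon),\qquad\Gamma_0:=\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon .$$

The limit exists because $\Gamma_\varepsilon$ is nondecreasing in $\varepsilon$.

**THEOREM 3.1.** *Under the above assumptions, the following statements hold.*

(i) *The point $\bar x$ is $1$-stable if and only if $\Gamma_\varepsilon>0$ for all $\varepsilon\in\,]0,\varepsilon_0[$, that is, if and only if each $\Omega_\varepsilon$ contains a compact set $K$ with*

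$$\liminf_{\rho\downarrow0}m(K,\rho)>0.\tag{3.1}$$

*In that case $\bar x$ is also stable under continuous perturbations for which $\|a\|+\|b\|+\|c\|+\operatorname{Lip}c$ is small.*

(ii) *If $h$ is of class $C^3$, the same condition is necessary and sufficient for $s$-stability, for every $s\in\,]1,2[$.*

(iii) *For $s\in[0,1[$, the point $\bar x$ is $s$-stable if and only if $\Gamma_0=+\infty$.*

(iv) *Let $0\le\gamma<\Gamma_0$. For every $\varepsilon\in\,]0,\varepsilon_0[$ there is $\delta>0$ such that each continuous perturbation with $\|a\|,\|b\|,\|c\|\le\delta$ and $\operatorname{Lip}c\le\gamma$ gives a problem with a local solution in $\operatorname{int}B(\bar x,\varepsilon)$. For $\gamma>\Gamma_0$ this assertion is false.*

(v) *The threshold $\Gamma_0$ is $0$, $+\infty$, or a singular value of $A(\bar x)$.*

*Proof.* We first reduce stability to feasibility, by the argument of Hyers [8]. For small $\varepsilon$, the number

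$$\beta:=\min_{|x-\bar x|=\varepsilon}\max\{f(x)-f(\bar x),\,g_1(x),\dots,g_p(x),\,|h(x)|\}$$

is positive. Choose $\varepsilon'<\varepsilon$ such that $f\le f(\bar x)+\beta/4$ on $B(\bar x,\varepsilon')$. Suppose that $a,b,c$ are continuous, that their supremum norms are at most $\beta/4$, and that the perturbed constraints have a solution in $B(\bar x,\varepsilon')$.

Then $f+a$ attains its minimum on the perturbed feasible part of $B(\bar x,\varepsilon)$, and this minimum is at most $f(\bar x)+\beta/2$. At any perturbed feasible point of the boundary sphere we have $f\ge f(\bar x)+\beta$, hence $f+a\ge f(\bar x)+3\beta/4$. So the minimum is attained in the interior, and gives a local solution.

*Sufficiency.* Let $0\le\gamma<\Gamma_{\varepsilon'}$, and choose a compact $K\subset\Omega_{\varepsilon'}$ with $\ell(K)>\gamma$. If $\|c\|$ is small and $\operatorname{Lip}c\le\gamma$, then $h+c$ has a zero in $K$. If $\|b\|$ is small, then $g+b\le0$ on $K$. This proves sufficiency in (i) and (ii), and the first part of (iv). For (iii), choose $K$ as in Remark 2.2 (b).

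*Necessity.* Fix $\varepsilon$. For $\delta>0$, take $a=0$, $b_i\equiv\delta$, and

$$K:=\{x\in B(\bar x,\varepsilon/2)\mid g_i(x)\le-\delta\text{ for all }i\}\subset\Omega_\varepsilon .$$

If $h+c$ has no zero in $K$, the perturbed problem has no feasible point in $B(\bar x,\varepsilon/2)$.

For any $\gamma>\Gamma_\varepsilon$, Theorem 2.1 provides such $C^1$ maps $c$ with $\operatorname{Lip}c\le\gamma$ and $\|c\|$ arbitrarily small. This proves necessity in (i) and the second part of (iv). If $\Gamma_\varepsilon<+\infty$, these maps are arbitrarily small in $C^s$ for $s<1$, which gives necessity in (iii). For (ii), apply Theorem 2.5 with a compact neighbourhood $K'\subset\Omega_\varepsilon$ of $K$.

*Assertion (v).* Suppose that $\Gamma_0$ is positive, finite and not a singular value of $A(\bar x)$. Let $\sigma$ be the largest singular value below $\Gamma_0$, or $0$ if there is none. Choose $t>0$ such that $\sigma+2t<\Gamma_0$ and no singular value lies in $]\sigma,\Gamma_0+6t]$. Choose $\varepsilon$ such that $\Gamma_\varepsilon<\gamma:=\Gamma_0+t$ and $|A-A(\bar x)|\le t$ on $B(\bar x,\varepsilon)$.

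For a compact $K\subset\Omega_\varepsilon$, carry out the second half of the proof of Theorem 2.1 on the ball $B(\bar x,\varepsilon)$, with $\delta\le t$. The singular values of $\hat A$ differ from those of $A(\bar x)$ by at most $2t$. Hence those below $\gamma+3\delta$ are at most $\sigma+2t$. By (2.6), $\ell(K)\le\sigma+2t$. Thus $\Gamma_\varepsilon<\Gamma_0$, which is impossible. ∎

**REMARK 3.2.** Suppose that $g$ is of class $C^1$ and the Mangasarian–Fromovitz condition holds at $\bar x$. Then each $\Omega_\varepsilon$ contains a zero of $h$ at which the gradients $\nabla h_j$ are independent, and (3.1) holds with a one-point set $K$. Larger sets $K$ allow (3.1) to hold even when these gradients are dependent at every feasible point. Abnormal multipliers then exist at each such point, but cannot be joined into an admissible continuous field.

## 4. The case of $n$ analytic equations, and examples

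We first evaluate the condition for a class of systems whose feasible sets are curves. Let $\bar x=0$, $p=0$ and $q=n\ge2$. Suppose that $h$ is real analytic, $A(0)=0$, and $A(x)$ has rank $n-1$ at every zero $x\ne0$ near the origin.

The zero set then has dimension at most one. Near the origin it consists of $0$ and of $N\ge0$ smooth arcs, each transversal to all small spheres $\Sigma_\varepsilon:=\{|x|=\varepsilon\}$. Let $x_1,\dots,x_N$ be the zeros on $\Sigma_\varepsilon$, and let $T_i$ be the range of $A(x_i)$. Fix a vector $v$ outside all the hyperplanes $T_i$. Let $d_\pm$ be the degree of $(h\pm tv)/|h\pm tv|$ on $\Sigma_\varepsilon$ for small $t>0$.

**THEOREM 4.1.** *Under these assumptions, let $0$ be an isolated local solution of* (P)*, and let $s\in[1,2[$. Then $0$ is $s$-stable if and only if*

$$|d_++d_-|>N.$$

For $N=0$ this is the classical condition that the degree be nonzero.

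*Proof.* Along the $i$-th arc, choose a continuous unit normal $\nu_i$ to the range of $A$. For $e\in\{-1,1\}^N$, let $\nu_e$ be a smooth field on the punctured ball that equals $e_i\nu_i$ on the $i$-th arc.

Consider a compact annulus about the origin. The kernel of $A$ on an arc is its tangent line, so near the arcs $|h|$ is comparable to the distance from them, and $\nu_e\cdot h=O(|h|^2)$. Hence $h+t\nu_e$ has no zero in the annulus for all small $t>0$. Its degree $d(e)$ on $\Sigma_\varepsilon$ is independent of small $t$, of $\varepsilon$, and of the choice of $\nu_e$.

The $T_i$-component of $h|_{\Sigma_\varepsilon}$ is a diffeomorphism on a neighbourhood $U_i$ of $x_i$ in $\Sigma_\varepsilon$. We take the $U_i$ disjoint. On the sphere we may use $\nu_e=\sum_ie_i\theta_i\nu_i(x_i)$, where $\theta_i\ge0$ is supported in $U_i$ and equals $1$ near $x_i$. Moving one sign $e_i$ from $-1$ to $1$ gives a homotopy with exactly one zero, which is nondegenerate. After orienting each $\nu_i$ suitably, we therefore have

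$$d(e)=d+\tfrac12\sum_ie_i\tag{4.1}$$

for some number $d$.

Let $\|c\|+\operatorname{Lip}c$ be small, and suppose that $h+c$ has no zero on $\Sigma_\varepsilon$. The $T_i$-component of $h+c$ has exactly one zero in $U_i$. Let $e_i$ be the sign of $\nu_i(x_i)\cdot(h+c)$ there. Then $h+c+t\nu_e$ has no zero on $\Sigma_\varepsilon$ for any $t\ge0$. For a fixed small $t>0$ and sufficiently small $c$, this map is homotopic to $h+t\nu_e$ without zeros. Hence $h+c$ has degree $d(e)$.

For $c=\pm tv$, the signs are those of $\pm\nu_i(x_i)\cdot v$, so $d_++d_-=2d$. If $|d|>N/2$, no $d(e)$ vanishes. Then $\ell(B(0,\varepsilon))>0$ for all small $\varepsilon$, and Theorem 3.1 gives stability.

If $|d|\le N/2$, then $d(e)=0$ for some $e$, by (4.1). Fix $\varepsilon$ and a small $\varepsilon'<\varepsilon/2$. By Hopf's theorem, there is a smooth map $F$ without zeros on $B(0,\varepsilon)$ that equals $h+t\nu_e$ for $|x|\ge\varepsilon'$, where $t>0$ is small. Put $\chi(x):=1-\zeta(|x|/\varepsilon'-1)$.

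For $\eta>0$, the map $\chi h+\eta F$ equals $\eta F$ on $B(0,\varepsilon')$. Elsewhere it is a positive multiple of $h+t'\nu_e$ with $0<t'\le t$. So it has no zero. Since $A(0)=0$, the map $(1-\chi)h$ tends to $0$ in $C^1$ as $\varepsilon'\downarrow0$. Taking $\varepsilon'$ and then $\eta$ small, we get $\Gamma_\varepsilon=0$, and Theorem 3.1 gives instability. ∎

In the following examples, $p=0$ and the objective is the squared distance from the origin. In the first two, $R^2$ is identified with the complex plane by $z=x+iy$.

**EXAMPLE 4.2.** Let $h=yz^k$, $k\ge1$. Here $N=2$, and taking normals along $\pm iz^k$ gives the degrees $k-1,k,k+1$. So the origin is $1$-stable exactly when $k\ge2$.

It is never $0$-stable. Indeed, $\arg h$ has a continuous branch on $\{y\ne0\}$. Extend its restriction to $K\cap\{|h|=\rho\}$ to a continuous real function $\theta$ on $K_\rho$. Then $e^{i\theta}$ is a multiplier field, so $\Gamma_\varepsilon<+\infty$.

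**EXAMPLE 4.3.** The range $s<2$ in Theorem 3.1 (ii) is sharp. Let $h=y^2z^3$. Multiplier fields exist as in Example 4.2, and now $A=0$ on the zero set. Hence $\Gamma_\varepsilon=0$, and the origin is not $s$-stable for any $s<2$.

Nevertheless, it is $2$-stable. If $c$ is small in $C^2$, then on the circle $z=\varepsilon e^{it}$ the function $\operatorname{Re}((h+c)/z^3)$ is $C^2$-close to $\varepsilon^2\sin^2t$. By Rolle's theorem it has at most four zeros. If $h+c$ had no zero in the disc, then $(h+c)/z^3$ would wind $-3$ times about the origin, and its real part would vanish at least six times. So $h+c$ has a zero in the disc, and the first step in the proof of Theorem 3.1 applies.

**EXAMPLE 4.4.** A finite positive threshold does occur in Theorem 3.1 (v). For real $w$, complex $z_1,z_2$ and a constant $\sigma>0$, define $h:R^5\to R^4$ by

$$h=(\sigma w,\ h'),\qquad h':=\big(2z_1^2\bar z_2,\ |z_1|^4-|z_2|^2\big).$$

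This map vanishes only at $0$ and is homogeneous for the weights $4,1,2$ of $w,z_1,z_2$. Thus, for a ball $K$ about $0$ and small $\rho$, the set $K_\rho$ is a topological ball, and so is its slice $w=0$.

On the boundary of the slice, $h'$ represents twice the Hopf class. This is nonzero in $\pi_3(S^2)$, but its suspension vanishes in $\pi_4(S^3)$, a group of order two [7]. Therefore multiplier fields exist, and $\limsup m(K,\rho)\le|A(0)|=\sigma$.

Suppose that a multiplier field satisfied $|A^T\lambda|<\sigma$. Then $|\lambda_1|<1$, so $(\lambda_2,\lambda_3,\lambda_4)$ would have no zero on the slice. It would have a nonnegative inner product with $h'$ on the boundary, making $h'$ null-homotopic there. This is impossible, so $\Gamma_0=\sigma$.

Thus the minimum point survives all sufficiently small perturbations whose Lipschitz constant is at most a fixed $\gamma<\sigma$. For every $\gamma>\sigma$, arbitrarily small perturbations with Lipschitz constant at most $\gamma$ destroy it.
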